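\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hD}{\hat D}

\begin{document}
\title{How Much Mixup Can Reduce the Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Data augmentation is a common remedy for over-fitting, and mixup, which trains on convex combinations of pairs of examples, is a standard choice.
An earlier analysis by Rademacher complexity suggests that its benefit for neural networks grows with the size of the outliers and is greatest for weights near $0$ or $1$.
In this study, we determine how far these effects can go.
We consider the factor by which mixup reduces the gap between training loss and clean test loss, uniformly over Lipschitz networks.
For $Beta(\alpha,\alpha)$ weights with fixed $\alpha$, the largest factor over all dimensions and distributions has order $\log\log\min\{n,\kappa\}$, where $n$ is the sample size and $\kappa$ is the relative size of the outliers.
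For a fixed bounded density of compact support in $\R^d$ and optimally tuned weights, the largest factor as $n\to\infty$ is $\sqrt2+O(\log d/d)$.
\end{abstract}

\section{Introduction}
Large models often have a much smaller loss on their training data than on new data.
Mixup~\cite{zhang2018} counters this by training on the points
\begin{equation}
\tilde x_{ij}=\lambda x_i+(1-\lambda)x_j,
\end{equation}
with labels mixed in the same way.
Kimura~\cite{kimura} studied it by comparing Rademacher complexity bounds before and after mixing.
For neural networks and data $x_i=\mu+\epsilon_i$, the difference is bounded there by a multiple of $\max_i|\epsilon_i|/\sqrt n$.
That paper concludes that mixup is more effective when there are outliers and when $\lambda$ is near $0$ or $1$, and its experiments report the gap between training loss and test loss.

A comparison of upper bounds does not tell us how much this gap can actually decrease.
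It also leaves out the bias of mixup, and the smoothing due to the random partner $x_j$, which \cite{kimura} replaces by its mean.
In this paper, we keep both effects and prove lower bounds on the gap itself, for Lipschitz networks of unrestricted size.
We call the gap without mixup divided by the gap with mixup the \emph{gain}.
Our findings are as follows:
\begin{itemize}
\item If the partner is replaced by the sample mean, the gain is at most $4$, however large the outliers are.
\item For $Beta(\alpha,\alpha)$ mixup, the gain is $O_\alpha(\log\log\min\{n,\kappa\})$, where $\kappa$ is the largest noise divided by the mean noise. This holds for every distribution, dimension and sample size, and an example attains it.
\item If the law of $\lambda$ may depend on the distribution and on $n$, the gain is still $O(\log\min\{n,\kappa\})$, and it can be a power of this logarithm.
\item For a fixed bounded density of compact support and $n\to\infty$, the gain is at most $\sqrt2+O(\log d/d)$. The weight $\lambda=1-\frac12n^{-1/d}$ achieves $\sqrt2-O(1/d)$ on a ball, while no choice of $\alpha$ achieves more than $1+O(1/d)$.
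\end{itemize}

\section{Related Works}
\subsection{Theory of Mixup}
The closest work is \cite{kimura}, whose network class, defined by Frobenius norms, is a subclass of ours after scaling.
Other Rademacher upper bounds concern predictors averaged over mixed inputs~\cite{shimada} and classes defined by a quadratic approximation of the mixup loss~\cite{zhang2021}.
Carratino et al.~\cite{carratino} describe mixup as shrinkage toward the mean followed by noise, and we use this picture in Section~\ref{sec:opt}.
Failures of mixup on particular datasets~\cite{chidambaram} and benefits for Gaussian classes~\cite{oh} are also known.
We know of no earlier limit on the gain that holds for all distributions.

\subsection{Convergence of Empirical Measures}
For Lipschitz functions, the uniform gap is a Wasserstein distance.
It can be reduced by a power of $n$ by using an exact symmetry~\cite{tahmasebi}, or by density estimation when the density is smooth~\cite{nilesweed}.
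Our bounds apply to each individual distribution, so they show that mixup cannot do this even in such favorable cases.

The nearest-neighbor lower bound that we use goes back to Dudley~\cite{dudley}.
Lemma~\ref{lm:clean} is a convenient form of known asymptotics without mixup~\cite{talagrand,dereich}, and we prove it by a vector field method as in \cite{ambrosio}.
The tail $1/r$ in our example is suggested by the invariance of the Cauchy law under convex combinations, and by the theory of smoothing transformations~\cite{durrett}.

\section{Notations and Preliminaries}
An example is a vector in $\R^d$ with Euclidean norm $|\cdot|$. A label, if present, is one of its coordinates.
The distribution $D$ has a finite mean $\mu$ and is not a point mass, and $x,x'$ denote independent draws from it.
The sample $B=(x_1,\dots,x_n)$ is i.i.d.\ from $D$, with $n\ge2$ and empirical measure $\hD$.
We write $\nu f=\int f\,d\nu$, and $C,c$ denote positive absolute constants.

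\begin{definition}{(Lipschitz dual norm)}
Let $\mathcal F$ be the set of $1$-Lipschitz functions with $f(0)=0$. For a finite signed measure $\xi$ with a first moment, let $\|\xi\|_*=\sup_{f\in\mathcal F}\xi f$.
\end{definition}
This norm ignores mass at the origin.
For positive measures of equal mass, $\|\nu-\nu'\|_*$ is the least cost of transporting $\nu$ to $\nu'$~\cite{villani}.
For $\xi$ on $[0,\infty)$,
\begin{equation}\label{eq:line}
\|\xi\|_*=\int_0^\infty|\xi((r,\infty))|\,dr .
\end{equation}
The supremum is unchanged if we keep only the ReLU networks in $\mathcal F$. Indeed, its piecewise linear members are pointwise dense, and each is such a network~\cite{arora}.

\begin{definition}{(Mixup)}
Let $\lambda$ have law $\pi$ on $(0,1)$, independently of the data. For a distribution $P$, let $MP$ be the law of $\lambda y+(1-\lambda)y'$ for independent $y,y'\sim P$. We write
\[
t=\min\{\lambda,1-\lambda\},\quad \tau=\E[\lambda(1-\lambda)],\quad
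\eta=\E\Big[\lambda\log\tfrac1\lambda+(1-\lambda)\log\tfrac1{1-\lambda}\Big].
\]
\end{definition}
We have $\tau\le\E t\le2\tau$ and $\eta\le\log2$. For $Beta(\alpha,\alpha)$, $\tau=\alpha/(4\alpha+2)$.

\begin{definition}{(Generalization gap and gain)}
The gaps without and with mixup are
\begin{equation}
\Delta_n=\E\|\hD-D\|_*,\qquad \Delta_n^*=\E\|M\hD-D\|_*,
\end{equation}
and the gain is $\Delta_n/\Delta_n^*$.
\end{definition}
Thus $\Delta_n^*$ compares the mixup training loss with the clean test loss.
By symmetrization, $\Delta_n$ is within a factor $2$ of the Rademacher complexity of $\{f-Df:f\in\mathcal F\}$.

\begin{definition}{(Outlier ratio)}
For $x=\mu+\epsilon$, let $\kappa(D)=\operatorname{ess\,sup}|\epsilon|/\E|\epsilon|\in[1,\infty]$.
\end{definition}

When an outlier is mixed with a typical example, it is essentially just rescaled. This suggests comparing $M$ with the linear operator
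\begin{equation}
(T\xi)f=\int\E_\lambda\big[f(\lambda y)+f((1-\lambda)y)\big]\,d\xi(y).
\end{equation}
The integrand belongs to $\mathcal F$ whenever $f$ does, so $\|T\xi\|_*\le\|\xi\|_*$.
Unlike the gaps, $T$ depends on the choice of origin, and so do
\[
a=\E|x|,\qquad w=\sup_{r>0}r\,\PP(|x|>r).
\]

\begin{lemma}\label{lm:split}
For any choice of origin, $\E\|M\hD-T\hD\|_*\le8\eta w+a/n$.
\end{lemma}
\begin{proof}
Every $f\in\mathcal F$ satisfies $|f(y+y')-f(y)-f(y')|\le2\min\{|y|,|y'|\}$.
We apply this to $y=\lambda x_i$ and $y'=(1-\lambda)x_j$.
For $i\ne j$ and fixed $\lambda$, the expected minimum is at most
\[
\int_0^\infty\min\Big\{1,\frac{tw}r\Big\}\min\Big\{1,\frac wr\Big\}dr=tw\Big(2+\log\frac1t\Big)\le4wt\log\frac1t .
\]
The pairs with $i=j$ have total weight $1/n$ and contribute at most $a/n$. \qed
\end{proof}

Since $T$ doubles the total mass, we also need a gap for finite positive measures $\nu$.
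Let $\Psi(\nu)=\E\|n^{-1}\Pi-\nu\|_*$, where $\Pi$ is a Poisson process of intensity $n\nu$.

\begin{lemma}\label{lm:poisson}
For every finite positive $\nu$ with a first moment, $\Delta_n\le4\Psi(\nu)+8\|\nu-D\|_*$.
\end{lemma}
\begin{proof}
Add mass at the origin so that $\nu$ and $D$ have equal mass.
A Poisson process of pairs, with intensity $n$ times an optimal transport plan, couples the two processes and gives $\Psi(D)\le\Psi(\nu)+2\|\nu-D\|_*$.

Write the process for $D$ as $\sum_{i\le N}\delta_{x_i}$, where $N$ is Poisson with mean $n$.
Jensen's inequality given $N$ shows that $\E\|(N/n-1)D\|_*\le\Psi(D)$. Therefore
\[
2\Psi(D)\ge\E\Big\|\frac1n\sum_{i\le N}(\delta_{x_i}-D)\Big\|_*\ge\PP(N\ge n)\Delta_n\ge\frac12\Delta_n,
\]
where the middle step is Jensen's inequality again. \qed
\end{proof}

\section{Gap Reduction of Linear Functions and Averaged Mixup}
In this section, we treat the two simplest cases.
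The measures $M\hD$ and $\hD$ have the same mean $\bar x$, so mixup leaves the gap of every linear function unchanged.
This also limits the averaged form of mixup used in \cite{kimura}.

\begin{theorem}\label{thm:avg}
Let $\lambda\in[0,1]$, and let $\bar D$ be the empirical measure of the points $\lambda x_i+(1-\lambda)\bar x$. Then $\Delta_n\le4\,\E\|\bar D-D\|_*$.
\end{theorem}
\begin{proof}
Take $\mu=0$, and put $\bar\Delta=\E\|\bar D-D\|_*$ and $\delta=\E|\bar x|$.
Linear test functions give $\delta\le\bar\Delta$, and the test function $|\cdot|$ gives $(1-\lambda)(a-\delta)\le\bar\Delta$.
Moving each point back to $x_i$, we obtain $\Delta_n\le\bar\Delta+(1-\lambda)(a+\delta)\le4\bar\Delta$. \qed
\end{proof}

Hence a large gain from outliers is possible only if the partner is kept random.

\section{Gap Reduction of Neural Networks with Mixup}
\subsection{A Limit for All Distributions}
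We first show that a small gap with mixup forces the distribution to have small tails.
In this subsection, $m=\max\{16,\min\{n,\kappa(D)\}\}$.

\begin{lemma}\label{lm:tail}
Put the origin at the center of a smallest closed ball of $D$-measure at least $1/2$. Then
\[
w\le C\tau^{-1}\Delta_n^*,\qquad a\le C\tau^{-1}\Delta_n^*\log m .
\]
\end{lemma}
\begin{proof}
For $R>0$, the function $\phi(y)=\sqrt{R^2+|y|^2}$ is convex and $1$-Lipschitz, and its Hessian is at least $I/(5R)$ on $|y|\le5R/4$.
Since $\E M\hD=(1-\frac1n)MD+\frac1nD$, we have $D\phi-(MD)\phi\le2\Delta_n^*$.

Let $g(u)=\phi(x+u(x'-x))$ and $s=1-\lambda$. Then
\begin{align*}
(1-s)g(0)+sg(1)-g(s)&=\int_0^1\min\{s,u\}(1-\max\{s,u\})g''(u)\,du\\
&\ge\lambda(1-\lambda)\int_0^1u(1-u)g''(u)\,du\ \ge\ 0 .
\end{align*}
Suppose that $|x|\le R$ and $\ell=|x-x'|\ge R/2$.
Then $g''(u)\ge\ell^2/(5R)$ for $u\le R/(4\ell)\le1/2$, so the last integral is at least $R/320$.
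Taking expectations,
\begin{equation}\label{eq:pair}
R\,\PP\big(|x|\le R,\ |x-x'|\ge R/2\big)\le640\,\tau^{-1}\Delta_n^* .
\end{equation}

Let $r_0$ be the radius of the ball in the statement.
If $r_0>0$, every ball of radius $r_0/2$ has measure less than $1/2$, so the probability in \eqref{eq:pair} is at least $1/4$ for $R=r_0$.
This bounds $r_0$, and hence $r\PP(|x|>r)$ for $r\le2r_0$.
For $R>r_0$, that probability is at least $\frac12\PP(|x|>2R)$, which covers $r>2r_0$. The bound on $w$ follows.

With probability at least $1/2$, the whole sample, and hence $M\hD$, lies in the ball of radius $2nw$.
The test function $(|y|-2nw)_+$ then shows that $\E(|x|-2nw)_+\le2\Delta_n^*$. Thus
\[
a\le\int_0^{2nw}\min\{1,w/r\}\,dr+2\Delta_n^*=w(1+\log 2n)+2\Delta_n^* .
\]
If $\kappa=\kappa(D)$ is finite, then also $|x|\le|\mu|+\kappa\E|x-\mu|\le3\kappa a$ almost surely.
So $a\le a/2+\int_{a/2}^{3\kappa a}(w/r)\,dr$, that is, $a\le2w\log6\kappa$. \qed
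\end{proof}

\begin{theorem}\label{thm:limit}
For every $d$, $D$, $\pi$ and $n\ge2$,
\begin{equation}
\frac{\Delta_n}{\Delta_n^*}\le C\min\big\{\tau^{-2}\log\log m,\ \log m\big\}.
\end{equation}
\end{theorem}
\begin{proof}
Choose the origin as in Lemma~\ref{lm:tail}.
Moving each mixed point to its parent of larger weight gives $\Delta_n\le\Delta_n^*+4\tau a\le C\Delta_n^*\log m$.

For the other bound, let $\Gamma=\E\|T\hD-D\|_*$.
Lemmas~\ref{lm:split} and~\ref{lm:tail} give $\Gamma\le C\tau^{-1}\Delta_n^*$, and Jensen's inequality gives $\|TD-D\|_*\le\Gamma$.
For $j\ge1$,
\[
T^j\hD-D=T^{j-1}(T\hD-D)+\sum_{l=0}^{j-2}T^l(TD-D).
\]
Since $T$ is a contraction, $\E\|T^j\hD-D\|_*\le j\Gamma$.

Next we bound $\Psi(T^j\hD)$.
The measure $nT^j\hD$ is the sum over $i$ of the images, under $u\mapsto ux_i$, of the measure $\sigma_j=T^j\delta_1$ on $[0,1]$.
From $\sqrt u\le1-(1-u)/2$ we get
\[
\int u^{3/2}d\sigma_j=\big(\E[\lambda^{3/2}+(1-\lambda)^{3/2}]\big)^j\le(1-\tau)^j ,
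\]
so $\sigma_j((u,1])\le e^{-\tau j}u^{-3/2}$.
Split the Poisson process into these $n$ parts and apply \eqref{eq:line} to each. A Poisson count has variance equal to its mean, so
\[
\Psi(T^j\hD)\le\frac1n\sum_i|x_i|\int_0^1\sqrt{\sigma_j((u,1])}\,du\le4e^{-\tau j/2}\,\frac1n\sum_i|x_i| .
\]
We apply Lemma~\ref{lm:poisson} with $\nu=T^j\hD$ and average over $B$ to obtain
\[
\Delta_n\le16\,a\,e^{-\tau j/2}+8j\Gamma .
\]
The choice $j=\lceil2\tau^{-1}\log\log m\rceil$ and the bound on $a$ complete the proof. \qed
\end{proof}

In particular, mixup never reduces the gap by a power of the sample size, or by a power of the outlier ratio.

\subsection{Outliers That Attain the Limit}
The double logarithm cannot be removed.
In the following example, the outliers lie on a thin tree whose branches split as they approach the origin.
The sample is sparse on each branch. The branches are almost radial, so mixup fills them in with little bias.

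\begin{theorem}\label{thm:example}
Let $n\ge m$, where $m$ exceeds an absolute constant. Each of the following holds for some $D$ with $\kappa(D)\le m$ in dimension $d\le C\log n$.
\begin{enumerate}
\item[(i)] For every $\alpha>0$, the gain of $Beta(\alpha,\alpha)$ mixup is at least $c_\alpha\log\log m$, where $c_\alpha>0$ depends only on $\alpha$.
\item[(ii)] For some $\pi$, the gain is at least $c(\log m/\log\log m)^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b\ge2$ and $K\ge4$ be integers, put $J=4K$ and $L=J\log b$, and suppose that $Kb^J\le m$.
We construct $D$ such that, whenever $\pi$ has a density $q$ symmetric about $1/2$, and $1<\gamma\le2$,
\begin{align}
\Delta_n&\ge\tfrac1{16}\log b,\label{eq:exlow}\\
\Delta_n^*&\le24\eta+4K^{-1/2}+4\|q\|_{L^\gamma}(b/K)^{1-1/\gamma}\log b .\label{eq:exup}
\end{align}

\emph{The distribution.}
For $0\le j\le J$, divide $[0,1)$ into $N_j=\lfloor n/(Kb^J)\rfloor b^{J-j}$ equal intervals, called the cells of level $j$. Level $j$ refines level $j+1$, and
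\begin{equation}\label{eq:cells}
K\le\frac n{N_jb^j}\le2K .
\end{equation}
There are at most $2n$ cells in all.
Assign to them unit vectors in $\R^{d-1}$ whose pairwise inner products have absolute value at most $1/10$. Normalized random sign vectors do this with $d\le C\log n$.
Let $v_j(\omega)$ be the vector of the level-$j$ cell containing $\omega$.

Define $v(u,\omega)$ to be $v_j(\omega)$ at $u=j\log b$, linear in $u$ between these values, and constant for $u\le0$. For $u\le L$, put
\[
\theta(u,\omega)=\big(1,\ v(u,\omega)/J\big),\qquad z(u,\omega)=e^u\theta(u,\omega).
\]
Then $|\theta|\le2$, and $\theta$ is $(2/L)$-Lipschitz in $u$.
Let $U$ be standard exponential and let $\omega$ be independent and uniform.
Define $x=z(U,\omega)$ if $U\le L$, and $x=0$ otherwise.
We write $(U_i,\omega_i)$ for the variables that generate $x_i$.

We have $a\le2L$ and $w\le2$.
The first coordinate of $x$ has mean $L\ge4$ and is at most $2$ with probability at least $1/2$.
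Hence $\E|x-\mu|\ge1$ and $\kappa(D)\le4b^J\le m$.

\emph{The gap without mixup.}
Fix $\omega$, a level $j<J$, and $u\in[j\log b,(j+\frac12)\log b]$.
Suppose that $|x_i-z(u,\omega)|\le e^u/(4J)$.
The first coordinate gives $U_i\le L$ and $|e^{U_i-u}-1|\le1/(4J)$, an event of probability at most $e^{-u}/J$.
Moreover, $\omega_i$ must lie in the level-$j$ cell of $\omega$. Otherwise, the components of the two points along $(0,v_j(\omega))$ would differ by at least $(0.45e^u-0.1e^{U_i})/J>e^u/(4J)$.

By \eqref{eq:cells}, the probability that such an $i$ exists is at most $ne^{-u}/(JN_j)\le2K/J=1/2$.
So the expected distance from $z(u,\omega)$ to the sample is at least $e^u/(8J)$.
We use the distance to the sample as a test function and integrate against $e^{-u}du$. The admissible values of $u$ have total length $L/2$, which proves \eqref{eq:exlow}.

\emph{The bias with mixup.}
Let $S$ have density $k(s)=2e^{-2s}q(e^{-s})$ on $s>0$.
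Then $\E S=\eta$ and $(T\delta_y)f=\E_S[e^Sf(e^{-S}y)]$.
We compare $T\hD$ with the measure $\nu$ that moves each point along its branch:
\[
\nu f=\frac1n\sum_{i:\,U_i\le L}\E_S\big[e^Sf(z(U_i-S,\omega_i))\big].
\]
We have $e^S|e^{-S}z(U,\omega)-z(U-S,\omega)|\le2Se^U/L$ and $\E[e^U;U\le L]=L$. Hence $\E\|T\hD-\nu\|_*\le2\eta$.

For $f\in\mathcal F$, let $F(u)=e^{-u}\E_\omega f(z(u,\omega))$, so that $|F|\le2$. Then
\[
|(\E\nu-D)f|=\Big|\E_S\int_0^L\big(F(u-S)-F(u)\big)du\Big|\le4\eta .
\]
Together with Lemma~\ref{lm:split} and $L/n\le1/K$, these estimates give
\begin{equation}\label{eq:bias}
\Delta_n^*\le22\eta+2/K+\E\|\nu-\E\nu\|_* .
\end{equation}

\emph{The fluctuation with mixup.}
Write $f=f_1+f_2$, where $f_1$ is $f$ composed with the projection onto the first axis.
The projections of $\nu$ and $T\hD$ onto that axis agree.
By the contraction property and \eqref{eq:line}, the functions $f_1$ contribute to the last term of \eqref{eq:bias} at most
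\[
\int_0^{b^J}(nr)^{-1/2}dr\le2K^{-1/2}.
\]

The function $g(u,\omega)=e^{-u}f_2(z(u,\omega))$ satisfies $|g|\le1/J$, and
\[
\nu f_2=\int_{-\infty}^L\frac1n\sum_{i:\,U_i\le L}e^{U_i}k(U_i-u)\,g(u,\omega_i)\,du .
\]
The range $u<0$ contributes at most $(2/J)\int_0^L\PP(S>s)\,ds\le2\eta$.
For $j\log b\le u\le(j+1)\log b$, the function $g(u,\cdot)$ is constant on each cell of level $j$.
For one such cell $I$, let $Y_i=e^{U_i}k(U_i-u)\mathbf 1\{U_i\le L,\ \omega_i\in I\}$. Then
\[
\E Y_i^\gamma\le\frac{e^{(\gamma-1)u}}{N_j}\int_0^\infty e^{(\gamma-1)s}k(s)^\gamma ds
\le\frac{e^{(\gamma-1)u}}{N_j}\,2^\gamma\|q\|_{L^\gamma}^\gamma .
\]
Symmetrization and $(\sum Y_i^2)^{1/2}\le(\sum Y_i^\gamma)^{1/\gamma}$ give
\[
\E\Big|\frac1n\sum_iY_i-\E Y_1\Big|\le2n^{1/\gamma-1}(\E Y_1^\gamma)^{1/\gamma}.
\]
The sum of these bounds over the $N_j$ cells is at most $4\|q\|_{L^\gamma}(N_je^u/n)^{1-1/\gamma}$, and $N_je^u/n\le b/K$ by \eqref{eq:cells}.
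Multiplying by $1/J$ and integrating over $[0,L]$ gives the last term of \eqref{eq:exup}. This proves \eqref{eq:exup}.

\emph{The parameters.}
For (i), take $b=\lfloor(\log m)^{1/3}\rfloor$ and $K=b^2$, so that $Kb^J\le m$ for large $m$.
Choose $\gamma\in(1,2]$ with $\gamma(1-\alpha)<1$.
Then the Beta density is in $L^\gamma$, and \eqref{eq:exup} is bounded in terms of $\alpha$ alone, while \eqref{eq:exlow} is at least $c\log\log m$.

For (ii), take $b=2$, $K=\lfloor\frac15\log m\rfloor$ and $\gamma=2$. Again $Kb^J\le m$.
Let $q$ be uniform on $(0,\delta)\cup(1-\delta,1)$ with $\delta=(K\log^2K)^{-1/3}$.
Then $\Delta_n\ge c$, while $\Delta_n^*\le C\delta\log(1/\delta)+C(K\delta)^{-1/2}\le C(\log K/K)^{1/3}$. \qed
\end{proof}

For $Beta(\alpha,\alpha)$ mixup and all large $n$ and $\kappa$, Theorems~\ref{thm:limit} and~\ref{thm:example} together give
\begin{equation}
\sup_{d}\ \sup_{D:\ \kappa(D)\le\kappa}\ \frac{\Delta_n}{\Delta_n^*}=\Theta_\alpha\big(\log\log\min\{n,\kappa\}\big).
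\end{equation}
So outliers can make the gain arbitrarily large, in line with the conclusion of \cite{kimura}, and they are necessary for this.
However, the growth is doubly logarithmic, and it also requires a large sample.

\section{The Optimal Parameters of Mixup}\label{sec:opt}
We now fix $D$ and let $n\to\infty$, with $\pi$ depending on $n$ and $D$.
Throughout this section, $d\ge3$ and $D$ has a bounded density $p$ of compact support.
Let $V_d$ be the volume of the unit ball, and put $Q=\E[(V_d\,p(x))^{-1/d}]$.
Let $\mathcal U_\rho$ be the uniform distribution on the ball of radius $\rho$ about $0$.

\begin{lemma}\label{lm:clean}
\begin{enumerate}
\item[(a)] Let $y\sim D$ be independent of $B$, let $|\cdot|_y$ be a measurable family of norms whose unit balls have volume $\beta V_d$, and let $A_n$ be events with $\PP(A_n)\to1$. Then
\[
\liminf_n n^{1/d}\,\E\big[\min_i|y-x_i|_y\,;A_n\big]\ge\frac d{d+1}\beta^{-1/d}Q .
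\]
\item[(b)] $\frac d{d+1}Q\le\liminf_n n^{1/d}\Delta_n\le\limsup_n n^{1/d}\Delta_n\le\frac{d-1}{d-2}Q$.
\item[(c)] If $D=\mathcal U_1$ and $\rho=n^{-1/d}$, then $\E\|(\hD-D)*\mathcal U_\rho\|_*\le\big(\sqrt{2/(d^2-4)}+o(1)\big)\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a Lebesgue point $y$ of $p$, the union bound gives
\[
\PP\big(\min_i|y-x_i|_y\le sn^{-1/d}\mid y\big)\le\beta V_d\,p(y)s^d+o(1).
\]
By Fatou's lemma, the limit in (a) is at least $\int_0^\infty\E(1-\beta V_d\,p(y)s^d)_+ds$, which is the stated value.
The Euclidean case gives the lower bound in (b).

For the upper bounds, the vector field $G_\rho(\zeta)=\zeta/(dV_d\max\{|\zeta|,\rho\}^d)$ has divergence $\mathcal U_\rho$, where $\mathcal U_0=\delta_0$.
Let a ball of radius $R$ about $0$ contain all the supports.
Clipping $f\in\mathcal F$ between $\pm(2R-|y|)_+$ keeps it in $\mathcal F$ and does not change it on this ball. Integration by parts gives
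\[
\E\|(\hD-D)*\mathcal U_\rho\|_*\le\int_{|y|\le2R}\E\Big|\frac1n\sum_iG_\rho(y-x_i)-\E G_\rho(y-x)\Big|\,dy .
\]
Take $\rho=0$ and split $G_0$ at radius $sn^{-1/d}$. We use the triangle inequality inside and the variance outside.
With $p_n(\zeta)=p(y-n^{-1/d}\zeta)$, the integrand times $n^{1/d}$ is at most
\[
\int_{|\zeta|\le s}|G_0|p_n+\Big|\int_{|\zeta|\le s}G_0p_n\Big|+\Big(\int_{|\zeta|>s}|G_0|^2p_n\Big)^{1/2}.
\]
For $s=1$ this is bounded uniformly in $y$ and $n$.
At a Lebesgue point with $p(y)=0$, it tends to $0$.
At any other Lebesgue point, take $s=(V_d\,p(y))^{-1/d}$. The three terms then tend to $sp(y)$, $0$ and $sp(y)/\sqrt{d(d-2)}$.
The reverse Fatou lemma proves (b).

For (c), the variance alone bounds the integrand times $n^{1/d}$ by $(\int|G_1|^2p_n)^{1/2}$.
Since $\int|G_1|^2=2/(V_d(d^2-4))$ and $p=1/V_d$ on the unit ball, the claim follows by dominated convergence. \qed
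\end{proof}

\begin{theorem}\label{thm:sqrt2}
Let $c_d=\frac{d^2-1}{d(d-2)}=1+O(1/d)$.
\begin{enumerate}
\item[(i)] For every $D$ as above and every sequence of laws $\pi_n$,
\[
\limsup_n\frac{\Delta_n}{\Delta_n^*}\le c_d\,d^{1/d}\Big(\sqrt2+\frac3d\Big)=\sqrt2+O\Big(\frac{\log d}d\Big).
\]
\item[(ii)] If $\pi_n=Beta(\alpha_n,\alpha_n)$ for any sequence $\alpha_n$, then $\limsup_n\Delta_n/\Delta_n^*\le c_d$.
\item[(iii)] If $D=\mathcal U_1$ and $\lambda=1-\frac12n^{-1/d}$, then $\liminf_n\Delta_n/\Delta_n^*\ge\sqrt2-O(1/d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\mu=0$.
Given $B$, draw $\hat x,\hat x'$ independently from $\hD$, so that $z=(1-t)\hat x+t\hat x'$ has law $M\hD$.
Couple $z$ optimally to $y\sim D$, and put $r=y-z$.
Then $y$ is independent of $B$, and $\E|r|=\Delta_n^*$.
By Lemma~\ref{lm:clean}(b), for (i) and (ii) it suffices to bound $\liminf n^{1/d}\Delta_n^*$ from below. We may therefore work along a subsequence on which $\Delta_n^*=O(n^{-1/d})$.

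(i) Let $h(s)=a-\E|(1-s)x+sx'|$.
This function is concave and symmetric about $1/2$, with $h(0)=0$ and $h'(0)=a$.
In particular $h(1/2)>0$ and $h(s)\ge2h(1/2)s$ on $[0,1/2]$.
With $u=y/|y|$, we have $\langle r,u\rangle\ge|y|-|z|$, so
\begin{equation}\label{eq:radial}
\Delta_n^*\ge\E|\langle r,u\rangle|\ge a-\E|z|=\Big(1-\frac1n\Big)\E h(t).
\end{equation}
Hence $\E t=O(n^{-1/d})$, and the event $A_n=\{t\le n^{-1/(2d)}\}$ has probability tending to $1$.
On this event $h(t)=(1-o(1))at$, so \eqref{eq:radial} gives
\begin{equation}\label{eq:small}
a\,\E[t;A_n]\le(1+o(1))\,\E|\langle r,u\rangle| .
\end{equation}

Let $P$ be the orthogonal projection onto $u^\perp$.
Since $Py=0$, we have $(1-t)P(y-\hat x)=Pr+tP\hat x'$.
The variables $t$ and $\hat x'$ are independent, so by \eqref{eq:small},
\[
\E\big[|P(y-\hat x)|;A_n\big]\le(1+o(1))\,\E\big[|Pr|+|\langle r,u\rangle|\big]\le(\sqrt2+o(1))\Delta_n^* .
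\]
Similarly, $\E[|y-\hat x|;A_n]\le\Delta_n^*+2a\E[t;A_n]\le(3+o(1))\Delta_n^*$.

Consider the norm $|\zeta|_y=(|P\zeta|^2+d^{-2}\langle\zeta,u\rangle^2)^{1/2}$, which is at most $|P\zeta|+|\zeta|/d$.
Its unit ball has volume $dV_d$, and $\hat x$ is a sample point. Lemma~\ref{lm:clean}(a) now gives
\[
\Big(\sqrt2+\frac3d\Big)\liminf n^{1/d}\Delta_n^*\ge\frac d{d+1}\,d^{-1/d}Q ,
\]
which proves (i).

(ii) From $\tau\le\E t=O(n^{-1/d})$ we get $\alpha_n=O(n^{-1/d})$.
For $\alpha\le1$, the Beta density is at most $\alpha/(\lambda(1-\lambda))$.
Hence $\PP(t>1/n)\le2\alpha_n\log n\to0$.
On the event $\{t\le1/n\}$ we have $|y-\hat x|\le|r|+O(1/n)$.
Lemma~\ref{lm:clean}(a) with the Euclidean norm gives $\liminf n^{1/d}\Delta_n^*\ge\frac d{d+1}Q$.

(iii) Here $Q=1$. Put $\rho=n^{-1/d}=2t$. We transport $M\hD$ to $D$ in four steps.
First, moving $z$ to $\hat x+\rho\hat x'$ costs $t\,\E|\hat x+\hat x'|\le t\sqrt{2+2/n}$.
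Second, replacing $\hat x'$ by a draw from $D$ costs at most $\rho\Delta_n=o(\rho)$ and produces $\hD*\mathcal U_\rho$.
Third, Lemma~\ref{lm:clean}(c) bounds the cost of passing to $D*\mathcal U_\rho$.
Finally, for $f\in\mathcal F$,
\[
\E f(x+\rho x')-\E f(x)=\rho\int_0^1\E\langle\nabla f(x+s\rho x'),x'\rangle\,ds .
\]
Since $\E\langle\nabla f(x),x'\rangle=0$, this is at most $\rho\sup_{|\zeta|\le\rho}\|p(\cdot-\zeta)-p\|_{L^1}=o(\rho)$. In total,
\[
\limsup_n n^{1/d}\Delta_n^*\le\frac1{\sqrt2}+\sqrt{\frac2{d^2-4}},
\]
and the lower bound in Lemma~\ref{lm:clean}(b) completes the proof. \qed
\end{proof}

The constant $\sqrt2$ has a geometric explanation.
On the unit ball in high dimension, each example must be spread over a region of radius about $\rho$.
Mixup spreads it over radius $t$, but also shifts it toward the mean by $t$, in an almost orthogonal direction.
The remaining cost is about $\sqrt{(\rho-t)^2+t^2}$, which is smallest at $t=\rho/2$.
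Thus weights near $0$ or $1$ are the right choice, as suggested in \cite{kimura}, but taking $\alpha\to0$ in the Beta family does not reproduce their effect.

\section{Conclusion and Discussion}
We have determined how much mixup can reduce the uniform generalization gap of Lipschitz networks in two settings.
For Beta weights with a fixed parameter, the best gain has order $\log\log\min\{n,\kappa\}$.
For a fixed density and tuned weights, the best gain tends to $\sqrt2$ when first $n$ and then $d$ tend to infinity.

When both $D$ and $\pi$ may depend on $n$, our bounds $(\log n/\log\log n)^{1/3}$ and $\log n$ do not match, and we leave the exponent open.
Our results concern the whole Lipschitz class and weights drawn independently of the sample.
They do not bound the gain on smaller classes, or the test error of a particular training algorithm.
They do show that any polynomial benefit of mixup must be explained by such additional structure.

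\end{document}
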